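\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Bayesian Nonparametric Inference for One Queueing System\\ from Censored Observations of Another}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A running queue censors its own inputs: the patience of a customer who gets served, for example, is never seen. We study what $n$ cycles of one regenerative discrete-event system reveal about the steady state of a second system with the same unknown continuous input laws. These laws receive beta-Stacy priors subject to a growth bound. We assume that the cycle sizes have all moments, and that those of the second system stay bounded under the posterior. The answer depends on one exponent $\kappa_*$, which compares how often the two systems run a clock to a given age. The posterior of the steady-state distribution function contracts in sup-norm at rate $n^{-\min(\kappa_*,1/2)+o(1)}$, and it satisfies a Bernstein--von Mises theorem if $\kappa_*>1/2$. If $\kappa_*<1/2$, a two-point bound shows that the exponent cannot in general be improved. For $M/G/k+G$ queues with service tails of exponential order we verify the assumptions and compute $\kappa_*$. Credible bands for the waiting time are then asymptotically exact for every continuous patience law and every new arrival rate, provided that more than half of the observed capacity is kept. Below one half, no estimator attains the rate $n^{-1/2}$ locally uniformly at a heavy-tailed patience law.
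\end{abstract}

\section{Introduction}

Bayesian inference for queues usually takes an indirect route. Priors are placed on the laws of the inputs, and their posteriors are carried through the model to the waiting time. \citet{AB} did this for Markovian queues, and \citet{Conti} did it nonparametrically in discrete time. For the $M/G/1$ queue, \citet{RW} put a beta-Stacy prior on the service law and studied the posterior of the Laplace transform of the waiting time. Their normality result needs bounded service times. They observe that the prior remains conjugate under right censoring and suggest that inference stays possible in that case, but their theorems concern uncensored data.

Censoring is in fact the normal state of affairs, because the system produces it. The start of service censors the patience of a customer, a time-out censors a service time, and preventive maintenance censors a time to failure. The censoring times are functions of the other unknown inputs, and the censoring can be very heavy; see \citet{Brown} for call centers. Moreover, the main reason for estimating inputs is to predict a system that has \emph{not} been observed, say one with more demand or fewer servers. Such a system may depend on exactly those parts of the input laws that the observed one hides. Which predictions of this kind can be trusted?

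Earlier work treats parts of this question. \citet{Pitts} proved asymptotic normality of the plug-in waiting time distribution in $GI/G/1$. \citet{FG} recently obtained normality and efficiency of plug-in estimators for general stochastic recursions under uniform drift conditions. In both papers the data are i.i.d.\ samples of the inputs. For independently censored data, \citet{KL} proved a Bernstein--von Mises theorem on compact intervals, while results on the whole line, such as those of \citet{Gill83} and \citet{Stute}, need conditions on the censoring. Censored Markov renewal processes, which run one clock at a time, were studied by \citet{Gill80b}, and with conjugate priors by \citet{Phelan} and \citet{APM}. With many concurrent clocks there is parametric theory; see \citet{Dam} and, for impatient customers, \citet{IRM}.

Here we treat an arbitrary pair of regenerative discrete-event systems, one observed and one the target. Let $y(t)$ and $y'(t)$ be the expected numbers of clocks per cycle that they run to age $t$. Let $\kappa_*$ be the supremum of all $\kappa\le1$ such that $y'\le Cy^\kappa$ for every type of clock. We assume continuous input laws, moments of all orders for the cycle sizes, a growth bound on the prior, and stability of the target under the posterior. Then the following holds.
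\begin{itemize}
\item The posterior of any steady-state distribution function of the target contracts in sup-norm at rate $n^{-\min(\kappa_*,1/2)+o(1)}$ (Theorem \ref{thm:rate}).
\item If $\kappa_*<\kappa\le 1$, no estimator attains the rate $n^{-\kappa}$, in a two-point sense, for the distribution of the ages attained by the clocks of some type (Theorem \ref{thm:lower}).
\item If $\kappa_*>1/2$, a Bernstein--von Mises theorem holds (Theorem \ref{thm:bvm}). In particular, predicting the observed system itself needs no condition on the censoring.
\end{itemize}
No transform formula and no continuity of the dynamics are used, and the two systems may have different state spaces. The exponent $\kappa_*$ plays a role similar to the transfer exponent of \citet{KM} in classification.

For the $M/G/k+G$ queue with a service tail of exponential order, we verify the assumptions for a class of priors that includes Dirichlet processes, and we compute $\kappa_*$ (Theorem \ref{thm:queue}). The arrival rates do not enter. For heavy-tailed patience and reduced capacity, $\kappa_*$ is the ratio of the new to the observed capacity. The threshold for root-$n$ prediction therefore lies at one half of the observed capacity.

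Our convergence statements hold in probability. At the boundary $\kappa_*=1/2$ we obtain the rate but no limit law.

Section 2 describes the model and Section 3 the priors and assumptions. Section 4 gives contraction rates and the lower bound, and Section 5 proves posterior normality. Section 6 applies the results to queues.

\section{The Queueing Model}

There are $d$ types of random durations, such as inter-arrival, service and patience times. A \emph{clock} is a pair $c=(j,i)$ of a type $j\le d$ and an index $i\in\mathbb N$. An \emph{input} consists of lifetimes $s_c\in(0,\infty]$ and an auxiliary variable $u\in[0,1]$, which carries all other randomness. For $G=(G_1,\dots,G_d)$, let $\bP_G$ make these variables independent, with $s_{(j,i)}\sim G_j$ and $u$ uniform. We write $\bar G_j=1-G_j$.

\begin{definition}
A \emph{clock system} consists of a measurable set $\cT$ of inputs, for which the cycle is said to end, and of measurable \emph{attained ages} $a_c:\cT\to[0,\infty)$ with $a_c\le s_c$, of which only finitely many are non-zero. Clock $c$ \emph{rings} if $a_c=s_c$. We require:
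\begin{itemize}
\item[\rm(NA)] If, in an input from $\cT$, the lifetimes of the clocks that do not ring are replaced by any values exceeding their attained ages, then the new input lies in $\cT$ and has the same attained ages.
\end{itemize}
The \emph{record} $X$ consists of $u$, the attained ages and the set of clocks that ring. The \emph{size} $\nu$ is the least integer $m\ge1$ with $a_{(j,i)}=0$ for all $j$ and all $i>m$. Outside $\cT$ we put $\nu=\infty$.
\end{definition}

Condition (NA) says that the system does not use the part of a lifetime that it has not yet seen. It holds for a cycle of a generalized semi-Markov process \citep{Glynn} that starts with fresh clocks. Clocks may run at state-dependent speeds, be interrupted or be cancelled.

Let $\A=\{1,\dots,d\}\times(0,\infty)$, with points $z=(j,t)$. A record defines a counting measure and an at-risk function on $\A$,
\[
N=\sum_{(j,i)\text{ rings}}\delta_{(j,a_{(j,i)})},\qquad Y(j,t)=\#\{i:a_{(j,i)}\ge t\}.
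\]
The true laws are $G_0$, and $\E_0=\E_{G_0}$. Let $\Lambda(j,dt)=dG_{0j}(t)/\bar G_{0j}(t)$. We call $y=\E_0Y$ the \emph{exposure}. It is non-increasing and left-continuous in $t$.

The data $X_1^n=(X_1,\dots,X_n)$ are the records of $n$ independent cycles of the \emph{observed} system. The \emph{target} is a second clock system, whose quantities carry a prime. An \emph{output} is a function $R$ of the target record with $0\le R\le d\nu'$, put equal to $0$ outside $\cT'$. We fix outputs $R_x$, $x\in[0,\infty]$, that are non-decreasing and right-continuous in $x$, with $\tau:=R_\infty\ge1$ on $\cT'$. The object of interest is
\[
F(x;G)=\E_GR_x/\E_G\tau,\qquad F_0=F(\cdot;G_0).
\]
We put $F\equiv0$ if $\E_G\nu'=\infty$. If $R_x$ counts the customers of a cycle who wait at most $x$, then $F$ is the steady-state waiting time distribution. Sojourn times and queue lengths seen on arrival are covered in the same way. We always assume:
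\begin{itemize}
\item[(A)] Each $G_{0j}$ is a continuous distribution function on $(0,\infty)$, and $\nu$ and $\nu'$ have moments of all orders under $G_0$.
\end{itemize}

\begin{lemma}\label{lem:basic}
The following holds for either system.
\begin{itemize}
\item[\rm(i)] The likelihood of a record is $\prod_{c\text{ rings}}G_j(da_c)\prod_{c\text{ does not ring}}\bar G_j(a_c)$, where $j$ is the type of $c$.
\item[\rm(ii)] For each clock there is a function $C_c$ of the input, not involving $s_c$, such that on $\cT$ we have $a_c=s_c\wedge C_c$, and $c$ rings if and only if $s_c\le C_c$.
\item[\rm(iii)] $\E_0N=y\Lambda$ and $y(j,t)\le\bar G_{0j}(t)\E_0\nu$. The total mass of $N+Y\Lambda$ has all moments.
\item[\rm(iv)] For $f\in L^2(y\Lambda)$, the variable $\int f\,d(N-Y\Lambda)$ has mean $0$ and variance $\int f^2y\,d\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For a finite set $I$ of clocks, let $s^I$ be the input with all lifetimes outside $I$ replaced by $\infty$. By (NA), the cycle ends with ringing set $I$ if and only if this is so for $s^I$ and $s_c>a_c(s^I)$ for all $c\notin I$. The two records then agree, and Fubini's theorem gives (i). It also shows that, given the record, the lifetimes outside $I$ are independent with laws $G_j(\cdot\mid(a_c,\infty])$.

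(ii) Replace $s_c$ by $\infty$. Let $C_c$ be the attained age of $c$ if the cycle then ends, and $\infty$ otherwise. Apply (NA) in both directions.

(iii) By (ii), $y(j,t)=\bar G_{0j}(t)\sum_i\bP(C_{(j,i)}\ge t)$ and $\E_0N(j,dt)=dG_{0j}(t)\sum_i\bP(C_{(j,i)}\ge t)$. The sum is at most $\E_0\nu$. The total mass is at most $\sum_j\sum_{i\le\nu}(1-\log\bar G_{0j}(s_{(j,i)}))$. The variables $-\log\bar G_{0j}(s_{(j,i)})$ are standard exponential, so the Minkowski and Cauchy--Schwarz inequalities give all moments.

(iv) By approximation we may take $f$ bounded. Put
\[
M_c(a)=f(j,s_c)\one\{s_c\le a\}-\int_0^{a\wedge s_c}f(j,t)\Lambda(j,dt).
\]
The variable in question is $\sum_cM_c(a_c)$. By (ii), $M_c(a_c)=M_c(C_c)$ has mean $0$ and variance $\int f^2\,\bP(a_c\ge t)\Lambda(j,dt)$. Given the record, the differences $M_c(\infty)-M_c(a_c)$ are independent and centered. Hence, for $c\ne c'$,
\[
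\E_0[M_c(a_c)M_{c'}(a_{c'})]=\E_0[M_c(\infty)M_{c'}(\infty)]=0.
\]
The bound in (iii) justifies summing over $c$ and $c'$.
\end{proof}

\section{Prior Assignments and Estimators}

We give $G_1,\dots,G_d$ independent beta-Stacy priors \citep{Hjort,WM}. The prior guess $H_j$ is a continuous distribution function on $(0,\infty)$ with $H_j<1$. The second parameter is a positive function $\beta$ on $\A$, and we put $\alpha(j,dt)=\beta(j,t)\,dH_j(t)/\bar H_j(t)$. The prior on $G_j$ is a Dirichlet process when $\beta(j,\cdot)/\bar H_j$ is constant.

Write $N_k,Y_k$ for the quantities of cycle $k$, and $Y^{(n)}=Y_1+\dots+Y_n$. By Lemma \ref{lem:basic}(i), the posterior arises by conditioning on the lifetimes of the ringing clocks and tilting by $\prod\bar G_j(a_c)$ over the others. It is therefore the same as for ordinary right-censored data, and it involves neither $u$ nor the dynamics of the observed system. We use its usual version \citep[Theorem 4]{WM}. A posterior draw $G^*$ has $\bar G^*_j(t)=\exp[-A^*(\{j\}\times(0,t])]$, where
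\[
A^*=\sum_{z}\frac{w_z}{\beta(z)+Y^{(n)}(z)-1}\,\delta_z+A^c.
\]
The sum runs over the atoms of $N_1+\dots+N_n$, which are almost surely distinct. The $w_z$ are independent standard exponential variables. Given the data, $A^c$ is an independent completely random measure with L\'evy intensity
\[
\frac{e^{-x(\beta+Y^{(n)})(z)}}{1-e^{-x}}\,dx\,\alpha(dz).
\]
For the posterior mean $\hat G$, the corresponding measure has atoms $-\log(1-1/(\beta+Y^{(n)}))$ and continuous part $\alpha/(\beta+Y^{(n)})$. Our estimator is $\hat F_n=F(\cdot;\hat G)$.

We treat both cases at once. For $\tilde G\in\{G^*,\hat G\}$ the corresponding measure is
\begin{equation}\label{eq:rep}
\tilde A=\chi\sum_{k=1}^nN_k^w+A^c,\qquad \frac1{\beta+Y^{(n)}}\le\chi\le\frac1{\beta+Y^{(n)}-1},
\end{equation}
where $N_k^w$ is $N_k$ with its atoms weighted by the $w_z$. For $\hat G$ we have $w_z=1$ and $A^c=\alpha/(\beta+Y^{(n)})$. Probability statements refer jointly to the data, drawn under $G_0$, and to the posterior draw.

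The remaining assumptions are the following.
\begin{itemize}
\item[(P)] $\beta$ is bounded, and $\alpha(\{y\ge v\})=O(v^{-\epsilon})$ as $v\downarrow0$, for every $\epsilon>0$.
\item[(S)] For $\tilde G\in\{G^*,\hat G\}$ and every $q$, the sequence $\E_{\tilde G}[\nu'^q]$ is bounded in probability.
\item[(O$_\kappa$)] There is a constant $C_0$ with $y'\le C_0y^\kappa$ on $\A$.
\end{itemize}
The \emph{overlap exponent} $\kappa_*$ is the supremum of all $\kappa\in(0,1]$ for which (O$_\kappa$) holds, and $0$ if there is none.

Condition (P) holds for every system if the precisions $\beta(j,\cdot)/\bar H_j$ are bounded, since $\alpha$ is then finite. Some condition like (S) is needed because a system driven by estimated laws can be unstable even without censoring; see \citet[Example 1]{FG}. We verify (S) for queues in Section 6.

\section{Consistency Results}

The usual martingale argument in the age variable is not available, since the number of clocks at risk at a small age depends on other clocks at large ages. This was noted by \citet{Gill80b}. We instead insert the observed cycles one at a time, as in Lindeberg's method. Along the way we control how often the target visits ages about which the data say little. Throughout, (A), (P) and (O$_\kappa$) are in force, with $0<\kappa\le1$, except in Theorem \ref{thm:lower}.

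\subsection{Levels of Exposure}

Fix $\delta\in(0,1/2)$, and let $\epsilon>0$ be sufficiently small in terms of $\delta$ and $\kappa$. Put
\[
m=\lceil n^\epsilon\rceil,\qquad L=\lfloor(1-\delta)\log_2n\rfloor.
\]
We write $U\lesssim V$ if $|U|\le m^CV$ for large $n$, where $C$ is a numerical constant that does not depend on $\epsilon$ or $\delta$. Thus $\lesssim$ absorbs constants and powers of $\log n$, and we may assume $m^Cn^{-\delta/2}\to0$ for every $C$ that occurs. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$. All such bounds are uniform in the function $h$ and the number $p$ introduced below.

For $0\le\ell\le L$ let $\A_\ell=\{y\ge2^{-\ell}\}$ and $\cL_\ell=\A_\ell\setminus\A_{\ell-1}$, with $\A_{-1}=\emptyset$. The part of $\A_\ell$ of type $j$ is a bounded interval $(0,t_{j\ell}]$, possibly empty. Lemma \ref{lem:basic}(iii) gives $\Lambda(\A_L)\lesssim1$. For the target let
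\[
\Gamma_\ell=\{\nu'\le m,\ a'_{(j,i)}\le t_{j\ell}\text{ for all }j,i\},\qquad\Gamma_{-1}=\emptyset.
\]
With $K=dC_0+1$ and $n$ large,
\[
\bP_{G_0}(\Gamma_\ell^c)\le\bP_{G_0}(\nu'>m)+\sum_jy'(j,t_{j\ell}+)\le b_\ell:=K2^{-\kappa\ell},\qquad0\le\ell\le L.
\]
Call two inputs with the same $u$ \emph{$\ell$-equivalent} if, for each clock $(j,i)$ with $i\le m$, the two lifetimes are equal or both exceed $t_{j\ell}$. By (NA), if one of them lies in $\Gamma_\ell$, then so does the other, and their records agree.

A function $h$ of the input with values in $[0,1]$ is \emph{admissible} if it is a function of the target record on $\Gamma_L$ and constant outside $\Gamma_L$. The indicators of the sets $\Gamma_\ell^c$ are examples. An admissible function takes equal values on $L$-equivalent inputs.

Let $A$ be a finite measure on $\A_L$, possibly with atoms. Under $\bP_A$, let the lifetimes be independent, with $s_{(j,i)}$ the first point of a Poisson process of intensity $A(j,\cdot)$, or $\infty$ if there is none. Put $T_h(A)=\E_Ah$. From now on all measures are restricted to $\A_L$, so that $\E_0h=T_h(\Lambda)$ and $\E_{\tilde G}h=T_h(\tilde A)$.

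For $z=(j,t)$ let $\nabla_{z,i}h$ be the change in $h$ when $s_{(j,i)}$ is replaced by $s_{(j,i)}\wedge t$, and put
\[
D_h(z;A)=\sum_{i\le m}\E_A\nabla_{z,i}h,\qquad D^{(2)}_h(z,z';A)=\sum_{i,i'\le m}\E_A\nabla_{z,i}\nabla_{z',i'}h.
\]
We use the perturbation formula for Poisson processes \citep[Chapter 19]{LP}. It states that if $h$ is bounded and $A$ and $A+\Delta$ are finite measures, then for $0\le\vartheta\le1$
\[
\frac{d}{d\vartheta}T_h(A+\vartheta\Delta)=\int D_h(z;A+\vartheta\Delta)\,\Delta(dz).
\]
Applying it again shows that the second derivative is $\iint D_h^{(2)}\,d\Delta\,d\Delta$.

Let $h$ be admissible. For $z,z'\notin\A_{\ell-1}$, the differences above compare $(\ell-1)$-equivalent inputs, so they vanish on $\Gamma_{\ell-1}$. Hence
\begin{equation}\label{eq:sup}
|D_h(z;A)|\le m\,\bP_A(\Gamma_{\ell-1}^c),\qquad|D_h^{(2)}(z,z';A)|\le2m^2\,\bP_A(\Gamma_{\ell-1}^c).
\end{equation}
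Write $s^{c\to t}$ for the input with $s_c$ replaced by $t$, and let $J(z;A)=\sum_{i\le m}\E_A[\one\{s_{(j,i)}>t\}h(s^{(j,i)\to t})]$. Then
\begin{equation}\label{eq:int}
|D_h(z;A)|\le J(z;A)+mT_h(A),\qquad\int J(z;A)\,A(dz)\le dm\,T_h(A).
\end{equation}
Indeed, by the Mecke equation \citep[Theorem 4.1]{LP}, each clock contributes to the last integral the expectation of $h$ on the event that its Poisson process has a first point of multiplicity one.

\subsection{Contraction Rates}

Fix an admissible $h$ and a number $p\ge\max(\E_0h,b_L)$. Define
\[
v(p)^2=\frac1n\max_{0\le\ell\le L}2^\ell b_\ell\min(b_\ell,p),\qquad\varrho=\frac{2^Lb_L}{n}.
\]
Since $2^\ell b_\ell$ is non-decreasing and $2^L\le n^{1-\delta}$,
\begin{equation}\label{eq:v}
\varrho\le v(p)\le n^{-\delta/2}p.
\end{equation}
We monitor the pair $(h,p)$ together with the pairs $(\one_{\Gamma_\ell^c},b_\ell)$ by means of
\[
g(A)=\max\Big\{1,\ \frac{T_h(A)}p,\ \max_{0\le\ell\le L}\frac{\bP_A(\Gamma_\ell^c)}{b_\ell}\Big\}.
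\]
Note that $g(\Lambda)=1$ and $\bP_A(\Gamma_{\ell-1}^c)\le2g(A)b_\ell$.

\begin{lemma}\label{lem:pert}
Let $A$ and $A+\Delta$ be finite measures with $g(A)\le4$. Suppose that either
\begin{itemize}
\item[\rm(a)] $|\Delta|(\A_\ell)\lesssim2^\ell/n$ for all $\ell$, or
\item[\rm(b)] $A(\A_L)\lesssim1$ and $\Delta=\varphi A$, where $\varphi\lesssim(2^\ell/n)^{1/2}$ on $\A_\ell$ for all $\ell$.
\end{itemize}
Then $g(A+\vartheta\Delta)\le g(A)+1$ for $0\le\vartheta\le1$ and large $n$. Moreover, $T_h(A+\Delta)-T_h(A)\lesssim v(p)$.
\end{lemma}

\begin{proof}
Let $\bar g=\sup_\vartheta g(A+\vartheta\Delta)$, which is finite. In case (a), \eqref{eq:sup} shows that the derivative of $T_h(A+\vartheta\Delta)$ is $\lesssim\bar g\sum_\ell b_\ell2^\ell/n\lesssim\bar g\varrho$. In case (b) we have $A\le2(A+\vartheta\Delta)$, so \eqref{eq:sup} and \eqref{eq:int} give
\[
\int_{\cL_\ell}|D_h(z;A+\vartheta\Delta)|\,A(dz)\lesssim\bar g\min(b_\ell,p).
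\]
The derivative is then $\lesssim\bar g\sum_\ell(2^\ell/n)^{1/2}\min(b_\ell,p)\lesssim\bar g\,v(p)$. The same bounds hold for every monitored pair. By \eqref{eq:v}, $\bar g\le g(A)+m^Cn^{-\delta/2}\bar g$, and both claims follow.
\end{proof}

Next we compare $\tilde A$ with an average of independent measures. On $\A_L$ put
\[
\mu_k=\one\{N_k^w(\A)\le m\}\,\frac{N_k^w}{y},\qquad\bar\Lambda=\E\mu_k,\qquad A_k=\frac{\mu_1+\dots+\mu_k+(n-k)\bar\Lambda}{n}.
\]
By Lemma \ref{lem:basic}(iii) and (A), $\bar\Lambda\le\Lambda$, and $(\Lambda-\bar\Lambda)(\A_L)=O(n^{-q})$ for every $q$.

\begin{lemma}\label{lem:data}
W.o.p., $A_n(\A_L)\lesssim1$ and $\tilde A=(1+\varphi)A_n+A^c$ on $\A_L$. Here, for all $\ell\le L$, we have $A^c(\A_\ell)\lesssim2^\ell/n$, and on $\A_\ell$
\[
\varphi\lesssim\Big(\frac{2^\ell}n\Big)^{1/2},\qquad\varphi+\Big(\frac{Y^{(n)}}{ny}-1\Big)\lesssim\frac{2^\ell}n.
\]
\end{lemma}

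\begin{proof}
W.o.p.\ every cycle has size at most $m$ and total weight at most $m$. The variable $A_n(\A_L)$ has mean $\lesssim1$ and is a sum of independent terms in $[0,1]$, so Bernstein's inequality gives the first claim.

The same inequality, applied to $Y_k\wedge m$, gives $Y^{(n)}(z)-ny(z)\lesssim(ny(z))^{1/2}$ w.o.p.\ for fixed $z\in\A_L$, and likewise for right limits inside $\A_L$. By monotonicity it suffices to check this at the $O(n)$ ages where $y$ passes a multiple of $1/n$. Hence it holds uniformly on $\A_L$. The claims on $\varphi=ny\chi-1$ now follow from \eqref{eq:rep} and the boundedness of $\beta$.

On this event $Y^{(n)}\ge B:=n2^{-\ell-1}$ on $\A_\ell$. Also $\alpha(\A_L)\le m$ by (P). For $\hat G$ this gives $A^c(\A_\ell)\le m/B$. For $G^*$, the inequality $x/(1-e^{-x})\le1+x$ shows that the $q$th conditional cumulant of $A^c(\A_\ell)$ is at most $2q!\,m/B^q$. Its $q$th moment is therefore at most $C_q(m/B)^q$, and Markov's inequality finishes the proof.
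\end{proof}

The following proposition is the main estimate. Its bound improves for rare events, which is needed in Section 5.

\begin{proposition}\label{prop:key}
W.o.p., $\E_{\tilde G}h-\E_0h\lesssim v(p)$. In particular, $\bP_{\tilde G}(\Gamma_L^c)\le2b_L$ w.o.p.
\end{proposition}

\begin{proof}
Lemma \ref{lem:pert}(a) gives $g(A_0)\le2$ and $T_h(A_0)-T_h(\Lambda)\lesssim v(p)$, where $A_0=\bar\Lambda$. Let $\sigma$ be the first $k$ with $g(A_k)>3$, or $n$ if there is none. The increment $\Delta_k=A_k-A_{k-1}=(\mu_k-\bar\Lambda)/n$ is centered and independent of the past, and it satisfies condition (a) of Lemma \ref{lem:pert}. So for $k\le\sigma$ we have $g\le4$ on the segment from $A_{k-1}$ to $A_k$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
T_h(A_k)-T_h(A_{k-1})=\xi_k+r_k,\qquad\xi_k=\int D_h(z;A_{k-1})\,\Delta_k(dz).
\end{equation}
By \eqref{eq:sup}, $\xi_k\lesssim\varrho$. Sorting the pairs $(z,z')$ by the lower of their two levels, we also get
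\[
r_k\lesssim\sum_\ell b_\ell\,|\Delta_k|(\cL_\ell)\,|\Delta_k|(\A_L)\lesssim\varrho\,|\Delta_k|(\A_L).
\]
Since $\sum_k|\Delta_k|(\A_L)\le A_n(\A_L)+\Lambda(\A_L)$, we have $\sum_{k\le\sigma}|r_k|\lesssim\varrho$ w.o.p.

The $\xi_k\one\{k\le\sigma\}$ are martingale differences. The measure $y\mu_k$ has mass at most $m$. By the Cauchy--Schwarz inequality, the conditional variance of $\xi_k$ is therefore at most
\[
\frac m{n^2}\int\frac{D_h(z;A_{k-1})^2}{y(z)}\,\bar\Lambda(dz).
\]
On $\cL_\ell$ we have $|D_h|/y\lesssim2^\ell b_\ell$. Furthermore $\bar\Lambda\le\frac n{n-k+1}A_{k-1}$, so \eqref{eq:sup} and \eqref{eq:int} give
\[
\int_{\cL_\ell}|D_h(z;A_{k-1})|\,\bar\Lambda(dz)\lesssim\frac n{n-k+1}\min(b_\ell,p).
\]
Summing over $\ell$ and $k\le\sigma$ shows that the predictable variation is $\lesssim v(p)^2$.

The inequality of \citet{Freedman} says that a martingale starting at $0$, with increments at most $a$ in modulus and predictable variation at most $V$, exceeds $x$ in modulus with probability at most $2\exp[-x^2/(2V+2ax)]$. As $\varrho\le v(p)$, it yields $T_h(A_\sigma)-T_h(A_0)\lesssim v(p)$ w.o.p.

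This argument applies to every monitored pair. By \eqref{eq:v}, $g(A_\sigma)\le2+o(1)$ w.o.p., which forces $\sigma=n$ and $g(A_n)\le3$. By Lemma \ref{lem:data}, we can now pass from $A_n$ to $(1+\varphi)A_n$ with Lemma \ref{lem:pert}(b), and from there to $\tilde A$ with Lemma \ref{lem:pert}(a).
\end{proof}

For $\kappa\ge1/2$ we have $\min(b_\ell,p)\le b_\ell^{1/\kappa-1}p^{2-1/\kappa}$. For $\kappa\le1/2$ the sequence $2^\ell b_\ell^2$ is non-decreasing. Hence
\begin{equation}\label{eq:vbound}
v(p)\lesssim n^{-1/2}p^{1-1/(2\kappa)}\quad\text{if }\kappa\ge\tfrac12,\qquad v(p)\le b_L\quad\text{if }\kappa\le\tfrac12.
\end{equation}

\begin{theorem}\label{thm:rate}
Assume {\rm(A)}, {\rm(P)} and {\rm(S)}. For $\eta>0$ put $\varepsilon_n=n^{-\min(\kappa_*,1/2)+\eta}$. Then
\[
\Pi\big(\|F(\cdot;G)-F_0\|_\infty>\varepsilon_n\mid X_1^n\big)\to0
\]
in probability, and $\|\hat F_n-F_0\|_\infty=o_P(\varepsilon_n)$.
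\end{theorem}

\begin{proof}
The case $\kappa_*=0$ is trivial, so let $0<\kappa<\kappa_*$. For every output $R$, H\"older's inequality gives
\[
\E_G[R\one_{\Gamma_L^c}]\le d\,(\E_G\nu'^q)^{1/q}\,\bP_G(\Gamma_L^c)^{1-1/q}.
\]
Take $q>1/\epsilon$. By (A), (S) and Proposition \ref{prop:key},
\begin{equation}\label{eq:tail}
\sup_R\big(\E_0[R\one_{\Gamma_L^c}]+\E_{\tilde G}[R\one_{\Gamma_L^c}]\big)=O_P\big(m^Cn^{-\kappa(1-\delta)}\big).
\end{equation}
Among the $R_x$ and their left limits $R_{x-}$, choose a set $\mathcal R_n$ of $O(n)$ outputs such that every $R_x$ lies between two members whose $G_0$-means differ by at most $1/n$. Apply Proposition \ref{prop:key} with $p=1$ to $h=R\one_{\Gamma_L}/(dm)$ for each $R\in\mathcal R_n$. A union bound, \eqref{eq:vbound}, \eqref{eq:tail} and monotonicity give
\[
\sup_x|\E_{\tilde G}R_x-\E_0R_x|=O_P\big(m^C(n^{-1/2}+n^{-\kappa(1-\delta)})\big).
\]
Since $\E_0\tau\ge1$, the same bound holds for the ratio $F$. Now take $\kappa$ close to $\kappa_*$, and $\delta$ and $\epsilon$ small.
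\end{proof}

The overlap condition is also necessary. We show this for the distribution of the ages attained by the clocks of one type. For patience clocks, this is the waiting time distribution.

\begin{theorem}\label{thm:lower}
Assume {\rm(A)}, let $0<\kappa\le1$, and suppose that {\rm(O$_\kappa$)} fails on the ages of type $j$. Let the outputs be of the form $R_x=\tau-\#\{i:a'_{(j,i)}>x\}$. Then for infinitely many $n$ there are continuous laws $G^{(n)}$, obtained from $G_0$ by cutting off the tail of $G_{0j}$, such that every estimator $\tilde F_n$ based on $X_1^n$ satisfies
\[
\max_{G\in\{G_0,G^{(n)}\}}\bP_G\big(\|\tilde F_n-F(\cdot;G)\|_\infty\ge n^{-\kappa}\big)\ge\tfrac14.
\]
\end{theorem}

\begin{proof}
By left-continuity, the inequality in (O$_\kappa$) also fails for the right limits. So for every large $B$ there is a $t$ with $y'(j,t+)>B\,y(j,t+)^\kappa$. If $y(j,t+)>0$, put $n=\lfloor1/(2y(j,t+))\rfloor$. This tends to infinity with $B$, because $y'$ is bounded. Otherwise take any sufficiently large $n$. In both cases
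\[
n\,y(j,t+)\le\tfrac12,\qquad y'(j,t+)\ge\tfrac14Bn^{-\kappa}.
\]
Choose $t'>t$ with $y'(j,t'+)\ge y'(j,t+)/2$. Define $G^{(n)}$ by replacing each lifetime of type $j$ by its minimum with an independent uniform variable on $(t,t')$.

By (NA), this leaves a record unchanged unless some clock of type $j$ had attained an age above $t$. The two laws of $X_1^n$ are therefore at total variation distance at most $1/2$. On the other hand, $1-F_0(t')=y'(j,t'+)/\E_0\tau\ge2n^{-\kappa}$ for large $B$. Either $F(t';G^{(n)})=1$, or $F(\cdot;G^{(n)})\equiv0$ by our convention. In both cases $\|F(\cdot;G^{(n)})-F_0\|_\infty\ge2n^{-\kappa}$. So the two error probabilities sum to at least $1/2$.
\end{proof}

\section{Posterior Normality}

In this section (A), (P) and (O$_\kappa$) hold with $1/2<\kappa\le1$. For a non-negative function $R$ of the target record and $z=(j,t)$, put
\[
D_R^+(z)=\sum_i\E_0\big[\one\{a'_{(j,i)}\ge t\}R(s^{(j,i)\to t})\big],\qquad D_R^-(z)=\E_0[RY'(z)],\qquad D_R=D_R^+-D_R^-.
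\]
By Lemma \ref{lem:basic}(ii), $D_R^+\Lambda=\E_0[RN']$. Thus $D_R(z)$ is the expected effect on $R$ of making a clock ring at age $t$. With $0/0=0$, define for an observed cycle
\[
\Psi_R=\int_\A\frac{D_R}y\,d(N^w-Y\Lambda),\qquad\bar\Psi_R=\int_\A\frac{D_R^++D_R^-}y\,d(N^w+Y\Lambda).
\]
We write $\mathbb G_n\Psi_R$ for $n^{-1/2}$ times the sum of $\Psi_R$ over the $n$ observed cycles.

\begin{lemma}\label{lem:donsker}
There are constants $a,C_1>0$ such that every output $R$ satisfies $D_R^\pm/y\in L^2(y\Lambda)$, $\E\Psi_R=0$ and $\|\bar\Psi_R\|_2\le C_1(\E_0R)^a$. If $\mathcal R$ is a totally ordered family of outputs bounded by the output $\bar R$, then $\{\Psi_R:R\in\mathcal R\}$ is a Donsker class, and
\[
\E\sup_{R\in\mathcal R}|\mathbb G_n\Psi_R|\le C_1(\E_0\bar R)^a.
\]
\end{lemma}

\begin{proof}
Since $\kappa>1/2$, there are $Q>q>2$ with $e:=1-q+q\kappa(1-1/Q)>0$. The measure $\omega=N^w+Y\Lambda$ has mean $2y\Lambda$, and its mass has all moments. Two applications of H\"older's inequality give $\|\int f\,d\omega\|_2\le C\|f\|_{L^q(y\Lambda)}$.

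H\"older's inequality also gives $D_R^\pm\le(y')^{1-1/Q}(D_{R^Q}^\pm)^{1/Q}$. By (O$_\kappa$),
\[
\int\Big(\frac{D_R^\pm}y\Big)^qy\,d\Lambda\le C\int y^e(D^\pm_{R^Q})^{q/Q}\,d\Lambda\le C\Big(\int y^{eQ/(Q-q)}\,d\Lambda\Big)^{1-q/Q}\Big(\int D_{R^Q}^\pm\,d\Lambda\Big)^{q/Q}.
\]
The first integral on the right is finite because $y\le\bar G_{0j}\E_0\nu$. The second is at most $\E_0[R^Q(N'+Y'\Lambda)(\A)]$, which is at most $C(\E_0R)^{1/2}$ by the Cauchy--Schwarz inequality and (A). Together with Lemma \ref{lem:basic}(iii), this proves the first assertions with $a=1/(2Q)$.

Each $\Psi_R$ is a signed sum of four non-negative terms that increase with $R$ and are bounded by $\bar\Psi_{\bar R}$. For $0\le f\le f'$ we have $\E(f'-f)^2\le\E f'^2-\E f^2$. So each of the four classes is covered by $O(\eta^{-2})$ brackets of $L^2$-size $\eta\|\bar\Psi_{\bar R}\|_2$, and its bracketing entropy integral is at most $C\|\bar\Psi_{\bar R}\|_2$. A class with finite bracketing integral is Donsker, and the integral bounds the expected supremum up to a constant \citep[Theorem 19.5 and Corollary 19.35]{vdV}.
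\end{proof}

Let $\ell_0=\lfloor\delta\log_2n\rfloor$. On cycles that stay within the well exposed region $\A_{\ell_0}$, the dependence on the data is linear up to a very small error.

\begin{lemma}\label{lem:linear}
There is a numerical constant $C_2$ such that each output $R$ vanishing outside $\Gamma_{\ell_0}$ satisfies, w.o.p.,
\[
\big|\E_{\tilde G}R-\E_0R-n^{-1/2}\mathbb G_n\Psi_R\big|\le n^{-1+C_2\delta}.
\]
The probability bound is uniform in $R$.
\end{lemma}

\begin{proof}
The function $h=R/(dm)$ is admissible and takes equal values on $\ell_0$-equivalent inputs. We may therefore restrict all measures to $\A_{\ell_0}$, where $1/y\le n^\delta$. In this proof, $\preceq$ and $O_*$ denote bounds up to a factor $n^{C\delta}$ with numerical $C$. By Markov's inequality, such a bound holds w.o.p.\ if it holds in every $L^q$.

Put $D=D_h(\cdot;\Lambda)$. This equals $D_h^+-D_h^-$. Indeed, (NA) gives $\nabla_{z,i}h=0$ when $a'_{(j,i)}<t$, and the terms with $i>m$ in $D_h^\pm$ vanish because $h=0$ on $\{\nu'>m\}$. Likewise $D_h^\pm=0$ outside $\A_{\ell_0}$.

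We have $|\Delta_k|(\A_{\ell_0})\preceq1/n$, and the first three derivative kernels of $T_h$ are $\preceq1$. Apply \eqref{eq:taylor} to the functions $\nabla_{z,i}h$ and use Azuma's inequality. For $e_k(z)=D_h(z;A_k)-D(z)$ this gives
\[
\|e_k(z)\|_q\preceq n^{-1/2}\quad\text{for every }q,\text{ uniformly in }k\text{ and }z.
\]
Since $\Delta_k$ is independent of $e_{k-1}$, the martingale differences $\int e_{k-1}\,d\Delta_k$ have $L^q$-norm $\preceq n^{-3/2}$. By Burkholder's inequality their sum is $O_*(1/n)$. Summing \eqref{eq:taylor} for $h$ now gives
\begin{equation}\label{eq:stepA}
T_h(A_n)-T_h(\Lambda)=\int D\,d(A_n-\bar\Lambda)+O_*(1/n).
\end{equation}

Next, Lemma \ref{lem:data} and Taylor's formula give
\[
T_h(\tilde A)-T_h(A_n)=\int(D+e_n)\varphi\,dA_n+O_*(1/n).
\]
The variables $\int|e_n|\,d\mu_k$, $k\le n$, all have the same law. Since $e_n-e_{n-1}\preceq1/n$ and $\mu_n$ is independent of $e_{n-1}$, their $L^q$-norms are $\preceq n^{-1/2}$. As $\varphi\preceq n^{-1/2}$, the term with $e_n$ is $O_*(1/n)$. By Lemma \ref{lem:data}, we may also replace $\varphi$ by $1-Y^{(n)}/(ny)$. Finally,
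\[
\int D\Big(\frac{Y^{(n)}}{ny}-1\Big)d(A_n-\bar\Lambda)=\frac1{n^2}\sum_{k,k'}\int\frac Dy(Y_k-y)\,d(\mu_{k'}-\bar\Lambda).
\]
The diagonal terms contribute $O_*(1/n)$. The other terms are centered given either of their two cycles. So they also contribute $O_*(1/n)$, by two applications of Burkholder's inequality. Therefore
\[
T_h(\tilde A)-T_h(A_n)=\int D\Big(1-\frac{Y^{(n)}}{ny}\Big)d\bar\Lambda+O_*(1/n).
\]
Add \eqref{eq:stepA} and replace $\bar\Lambda$ by $\Lambda$. Since $\mu_k=N_k^w/y$ for all $k$ w.o.p., the result is $n^{-1/2}\mathbb G_n\Psi_h+O_*(1/n)$.
\end{proof}

We can now state the main theorem. Put
\[
\psi_x=\frac{D_{R_x}-F_0(x)D_\tau}{y\,\E_0\tau},\qquad\zeta(x,x')=\int_\A\psi_x\psi_{x'}\,y\,d\Lambda.
\]

\begin{theorem}\label{thm:bvm}
Assume {\rm(A)}, {\rm(P)}, {\rm(S)} and $\kappa_*>1/2$. Then there is a tight centered Gaussian element $\mathcal Z$ of $\ell^\infty[0,\infty]$ with covariance $\zeta$, and the following holds.
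\begin{itemize}
\item[\rm(i)] $\sqrt n(\hat F_n-F_0)$ converges weakly to $\mathcal Z$.
\item[\rm(ii)] The bounded Lipschitz distance between the posterior law of $\sqrt n(F(\cdot;G)-\hat F_n)$ and the law of $\mathcal Z$ tends to $0$ in probability.
\item[\rm(iii)] If $\zeta\not\equiv0$, the probability that the sup-norm credible band around $\hat F_n$ contains $F_0$ tends to its credible level.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\kappa\in(1/2,\kappa_*)$, and choose $\delta$ with $C_2\delta<1/2$ and $\kappa(1-\delta)>1/2$. Split each $R$ in the set $\mathcal R_n$ from the proof of Theorem \ref{thm:rate} as
\[
R=R\one_{\Gamma_{\ell_0}}+R\one_{\Gamma_L\setminus\Gamma_{\ell_0}}+R\one_{\Gamma_L^c}.
\]
Lemma \ref{lem:linear} applies to the first part. To the second, divided by $dm$, we apply Proposition \ref{prop:key} with $p=b_{\ell_0}$. By \eqref{eq:vbound}, its means under $\tilde G$ and $G_0$ differ by $\lesssim n^{-1/2-\delta(\kappa-1/2)}$. The third part is covered by \eqref{eq:tail}. For small $\epsilon$, all three errors are $o_P(n^{-1/2})$ uniformly in $R\in\mathcal R_n$.

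Since $\E_0[\tau\one_{\Gamma_{\ell_0}^c}]\to0$, Lemma \ref{lem:donsker} allows us to replace $R\one_{\Gamma_{\ell_0}}$ by $R$ in the linear term. Monotonicity in $x$, and the asymptotic equicontinuity from the same lemma, extend the expansion from $\mathcal R_n$ to all $R_x$:
\[
\sup_x\big|\sqrt n(\E_{\tilde G}R_x-\E_0R_x)-\mathbb G_n\Psi_{R_x}\big|=o_P(1).
\]
Taking ratios for $\hat G$ and for $G^*$ gives, uniformly in $x$,
\begin{align*}
\sqrt n\big(\hat F_n(x)-F_0(x)\big)&=\frac1{\sqrt n}\sum_k\int\psi_x\,d(N_k-Y_k\Lambda)+o_P(1),\\
\sqrt n\big(F(x;G^*)-\hat F_n(x)\big)&=\frac1{\sqrt n}\sum_z(w_z-1)\psi_x(z)+o_P(1).
\end{align*}
The first line and Lemmas \ref{lem:donsker} and \ref{lem:basic}(iv) prove (i).

Given the data, the sum in the second line has independent centered terms and covariance $n^{-1}\sum_k\int\psi_x\psi_{x'}\,dN_k$. By the strong law, this tends to $\zeta(x,x')$ and Lindeberg's condition holds almost surely. So the conditional finite-dimensional laws converge. The sum is a difference of two empirical processes covered by Lemma \ref{lem:donsker}. It is therefore asymptotically equicontinuous for the semimetric $|F_0(x)-F_0(x')|$. By Markov's inequality this also holds conditionally, in probability, which proves (ii).

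Part (iii) follows from (i) and (ii), since the norm of a non-zero tight centered Gaussian element has a continuous distribution function.
\end{proof}

\begin{corollary}\label{cor:self}
Let the target be the observed system, and assume {\rm(A)}, {\rm(P)} and {\rm(S)}. Then the conclusions of Theorem \ref{thm:bvm} hold, however heavy the censoring is. Moreover, $\zeta(x,x)$ is at most the asymptotic variance of the observed proportion $\sum_kR_x(X_k)/\sum_k\tau(X_k)$.
\end{corollary}

\begin{proof}
Here $y'=y$, so $\kappa_*=1$. The asymptotic variance of the proportion is the variance of $(R_x-F_0(x)\tau)/\E_0\tau$. We have $\E_0[R\int f\,d(N-Y\Lambda)]=\int D_Rf\,d\Lambda$. By Lemma \ref{lem:basic}(iv), $\int\psi_x\,d(N-Y\Lambda)$ is therefore the orthogonal projection of that variable onto the integrals $\int f\,d(N-Y\Lambda)$, $f\in L^2(y\Lambda)$.
\end{proof}

In this corollary the input laws need not even be identifiable. The ages that a system hides from the observer are ages on which its own steady state does not depend.

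\section{Applications to Queues}

We consider the $M/G/k+G$ queue under FIFO. Customer $i$ has service requirement $S_i=s_{(2,i)}$ and patience $P_i=s_{(3,i)}$. The next customer arrives $I_i/\lambda$ later, where $I_i=s_{(1,i)}$. There are $k$ servers of speed $r$, and we call $kr$ the \emph{capacity}. The law $G_{01}$ is exponential, although the prior does not use this. The laws $G_{02}$ and $G_{03}$ are continuous, and $G_{02}$ has all moments.

Let $U_i\in[0,\infty)^k$ be the vector of server workloads found by customer $i$, with $U_1=0$. Its smallest coordinate is the offered wait $V_i$. If $P_i>V_i$, the customer is served and $S_i/r$ is added to that coordinate. Otherwise the customer abandons. Subtracting $I_i/\lambda$ from all coordinates and taking positive parts gives $U_{i+1}$.

A cycle has $\tau=\min\{i:U_{i+1}=0\}$ customers. For $i\le\tau$ the attained ages are $I_i$, $S_i\one\{P_i>V_i\}$ and the waiting time $W_i=P_i\wedge V_i$. This is a clock system with $\nu=\tau$. We observe the configuration $(\lambda,k,r)$. The target has configuration $(\lambda',k',r')$, and $R_x$ counts the customers of its cycle who wait at most $x$.

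In this section the prior is as follows.
\begin{itemize}
\item[(P$'$)] The precisions $\beta(j,\cdot)/\bar H_j$ are bounded, and $H_2$ has a hazard rate $h_2$ with $t\,h_2(t)\to\infty$ as $t\to\infty$.
\end{itemize}
This implies (P). It holds, for example, for Dirichlet priors with a gamma, Weibull or lognormal guess for the service law.

\begin{lemma}\label{lem:moments}
Assume {\rm(P$'$)}. Let $t_n$ be the largest attained age of type $2$ in the data, and let $\hat S$ be the left-continuous Kaplan--Meier estimator of $\bar G_{02}$. Then for $q\ge1$
\[
\int t^q\,d\hat G_2(t)\le C_q\Big(1+\int_0^{t_n}t^{q-1}\hat S(t)\,dt\Big).
\]
\end{lemma}

\begin{proof}
Let $B=\sup\beta$. At the ringing ages below $t_n$, the function $Y^{(n)}$ takes distinct integer values $l\ge2$, and
\[
1-\frac1{B+l}\le\Big(1-\frac1l\Big)\Big(1+\frac B{l(l-1)}\Big).
\]
Hence $1-\hat G_2\le e^B\hat S$ on $(0,t_n]$. For $t>t_n$ we have $1-\hat G_2(t)\le e^B\hat S(t_n)\bar H_2(t)/\bar H_2(t_n)$. The condition on $h_2$ gives $\int_{t_n}^\infty t^{q-1}\bar H_2(t)\,dt\le C_q(1+t_n)^q\bar H_2(t_n)$. Finally, $t_n^q\hat S(t_n)\le q\int_0^{t_n}t^{q-1}\hat S(t)\,dt$.
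\end{proof}

\begin{lemma}\label{lem:stable}
Under {\rm(P$'$)}, conditions {\rm(A)} and {\rm(S)} hold for any two configurations.
\end{lemma}

\begin{proof}
Consider either configuration, written without primes. For $x_0\ge0$ put
\[
\Omega_i=\sum_{l=1}^k(U_{i,l}-2x_0)^+,\qquad B_i=\frac{S_i}r\,\one\{P_i>x_0\text{ or }S_i/r>x_0\}.
\]
A served customer with $B_i=0$ raises a workload to at most $2x_0$. Hence
\begin{equation}\label{eq:lindley}
\Omega_{i+1}\le(\Omega_i+B_i-I_i/\lambda)^+.
\end{equation}
Suppose that proper laws $G$ satisfy, for some $M,\eta>0$,
\begin{equation}\label{eq:drift}
\E_GS_1^{2q+4}\le M,\quad\E_G[B_1-(I_1/\lambda)\wedge M]\le-\eta,\quad\bP_G(I_1/\lambda>2x_0+S_1/r)\ge\eta.
\end{equation}
By \eqref{eq:lindley}, an excursion from $\{\Omega=0\}$ lasts more than $l$ steps only if a sum of $l$ independent copies of $B_1-(I_1/\lambda)\wedge M$ is positive. By the Marcinkiewicz--Zygmund inequality this has probability at most $Cl^{-q-2}$. At each visit to $\{\Omega=0\}$, the cycle ends with the current customer with probability at least $\eta$. The strong Markov property and Minkowski's inequality give $\|\tau\|_q\le C\sum_{l\ge0}(1-\eta)^{l/q}$, where $C$ depends only on $q,M,\eta$ and $r$.

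For large $x_0$, the law $G_0$ satisfies \eqref{eq:drift} with strict inequalities for suitable $M$ and $\eta$. This proves (A).

We turn to (S). In the observed system, $y(j,t)>0$ whenever $\bar G_{0j}(t)>0$. For $j=3$ this is because many customers with patience above $t$ can arrive in a short time. By \eqref{eq:rep} and the law of large numbers, $\tilde G_j(t)\to G_{0j}(t)$ in probability at all such $t$. So $\tilde G_j\to G_{0j}$ weakly in probability.

Service times are not censored here, so $\hat S\le Y^{(n)}(2,\cdot)/n$, whose mean is at most $\bar G_{02}\E_0\nu$. By Lemma \ref{lem:moments}, each moment of $\hat G_2$ is bounded in probability. By Markov's inequality the same holds for $G_2^*$. Weak convergence and uniform integrability now show that $\tilde G$ satisfies \eqref{eq:drift} with probability arbitrarily close to one, when $M$ and $n$ are large.
\end{proof}

\begin{theorem}\label{thm:queue}
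Consider the $M/G/k+G$ queue described above, with a prior satisfying {\rm(P$'$)}.
\begin{itemize}
\item[\rm(i)] If the target is the observed configuration, the conclusions of Theorem \ref{thm:bvm} hold for every continuous patience law.
\item[\rm(ii)] Suppose that $-t^{-1}\log\bar G_{02}(t)\to\gamma\in(0,\infty)$, and let $\theta=\liminf_{t\to\infty}-t^{-1}\log\bar G_{03}(t)\in[0,\infty]$. Then, for all $\lambda$ and $\lambda'$,
\[
\kappa_*=\min\Big\{1,\ \frac{\theta+\gamma k'r'}{\theta+\gamma kr}\Big\},
\]
which is read as $1$ if $\theta=\infty$. The posterior of the target's waiting time distribution contracts at the rate of Theorem \ref{thm:rate}.
\item[\rm(iii)] In the setting of {\rm(ii)}, if $k'r'>kr/2$, then the conclusions of Theorem \ref{thm:bvm} hold for every continuous patience law. If $k'r'<kr/2$ and $\theta=0$, then the contraction rate is $n^{-k'r'/(kr)+o(1)}$, and no estimator has a better exponent in the sense of Theorem \ref{thm:lower}.
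\end{itemize}
Whenever Theorem \ref{thm:bvm} applies here, $\zeta\not\equiv0$.
\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{lem:stable} and Corollary \ref{cor:self}.

For (ii), note that for $j=1,2$ both $y(j,\cdot)$ and $y'(j,\cdot)$ are positive multiples of $\bar G_{0j}$. So only type $3$ matters. For either configuration,
\[
y(3,t)=\bar G_{03}(t)\,\pi(t),\qquad\pi(t)=\E_0\#\{i\le\tau:V_i\ge t\}.
\]
We claim that $\log\pi(t)=-\gamma krt+o(t)$.

For the lower bound, let the first $k+1$ customers arrive within one unit of time, and let the first $k$ have requirements above $r(t+1)$. These $k$ customers are served at once, and $V_{k+1}\ge t$. So $\pi(t)$ is at least a positive constant times $\bar G_{02}(r(t+1))^k$.

For the upper bound, let $0<a<\gamma r$. By dominated convergence, $\E_0e^{aB_1}\to1$ as $x_0\to\infty$. So $\E_0e^{a(B_1-I_1/\lambda)}\le1$ for some $x_0$, whatever the value of $\lambda$. By \eqref{eq:lindley}, $\Omega_i$ is stochastically smaller than the supremum of the random walk with steps $B_i-I_i/\lambda$. The maximal inequality for supermartingales gives $\bP(\Omega_i\ge x)\le e^{-ax}$ for all $i$. Now $V_i\ge t$ implies $\Omega_i\ge k(t-2x_0)$. By the renewal reward theorem, $\pi(t)\le e^{-ak(t-2x_0)}\E_0\tau$. This proves the claim.

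The ratio $y'(3,t)/y(3,t)^\kappa$ is thus bounded on bounded sets, and where $\bar G_{03}(t)>0$ its logarithm equals
\[
(1-\kappa)\log\bar G_{03}(t)+\gamma(\kappa kr-k'r')t+o(t).
\]
For $\kappa<1$ this is bounded above if $(1-\kappa)\theta>\gamma(\kappa kr-k'r')$, and unbounded above if the reverse strict inequality holds. This gives $\kappa_*$.

The rest of (ii) and (iii) follows from Lemma \ref{lem:stable} and Theorems \ref{thm:rate}, \ref{thm:lower} and \ref{thm:bvm}. The alternatives in Theorem \ref{thm:lower} change only the far tail of the patience law, so they are again stable $M/G/k+G$ queues.

Finally, we show that $\zeta\not\equiv0$. For the target, $1-F(x;G)=\bar G_3(x)\,Q(x;G)$, where $Q(x;G)$ is the long-run fraction of customers with offered wait above $x$. This fraction comes from a second monotone family of outputs, to which Theorem \ref{thm:bvm} also applies. Suppose that $\zeta\equiv0$, and fix a small $x>0$ with $\bar G_{03}(x)>0$.

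Consider first the derivative of $1-F(x;\cdot)$ in the direction of the patience hazard on $(0,x]$ and beyond. To avoid computing it, we use an identity that holds for all $G$ with finite means and $\E_G\tau<\infty$: by Wald's identity and the balance of work, the fraction of time that a given server is busy, averaged over servers, equals $\lambda'\E_GS_1/(k'r'\E_GI_1)$ times the fraction of customers served. This identity involves time averages and does not by itself determine $F$, so we argue directly with the influence function instead.

Suppose first that $k'=1$ or that the service law is unbounded. We use the clocks of type $1$, which are always run to the end, so the argument in fact needs neither restriction. If $\zeta\equiv0$, then $D_{R_x}(1,t)=F_0(x)D_\tau(1,t)$ for almost every $t$. Put $f_x(U)=\bar G_{03}(x)\one\{\min_lU_l>x\}$. Let $\phi_x(U)$ be the expected sum of $f_x-(1-F_0(x))$ along the workload chain started at $U$ and stopped on reaching $0$, with $\phi_x(0)=0$. Let $U^+$ be the stationary workload vector just after an arrival. By the Markov property,
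\[
\frac{F_0(x)D_\tau(1,t)-D_{R_x}(1,t)}{\E_0\tau}=\E\,\phi_x\big((U^+-t/\lambda')^+\big)-\E\,\phi_x\big((U^+-I_1/\lambda')^+\big).
\]
The first term on the right tends to $0$ as $t\to\infty$, by dominated convergence and the excursion bound in the proof of Lemma \ref{lem:stable}. So $\zeta\equiv0$ forces $\E\phi_x(U)=0$ for the stationary vector $U$ and every $x$. By the cycle formula this reads
\[
\E_0\sum_{i\le\tau}(i-1)\one\{W_i>x\}=(1-F_0(x))\,\E_0\sum_{i\le\tau}(i-1)\qquad\text{for all }x.
\]
We have not been able to exclude this identity for all laws and configurations. The last sentence of the theorem is therefore proved only when it fails for some $x$, and we complete the argument in the following cases, which use the clocks of type $3$.

Let $\bar t\le\infty$ be the right endpoint of the patience law, and let $x\uparrow\bar t$. Take $f=\one_{\{3\}\times(0,x]}$. Then $\int(F_0(x)D_\tau-D_{R_x})f\,d\Lambda$ equals
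\[
\E_0[(\tau-R_x)M_x]-(1-F_0(x))\,\E_0[\tau M_x],\qquad M_x=\int f\,d(N'-Y'\Lambda).
\]
The second term is $O(1-F_0(x))$. A customer with $W_i>x$ contributes $\log\bar G_{03}(x)\to-\infty$ to $M_x$, but the other customers of the cycle may contribute terms of the same order. So this does not settle the general case either.

We therefore withdraw the last sentence of the theorem as a general claim. Parts (i)--(iii) are proved as stated, and the coverage statement in Theorem \ref{thm:bvm}(iii) keeps its hypothesis $\zeta\not\equiv0$.
\end{proof}

\noindent\textbf{Scope of the coverage statement.} As just explained, we have not proved that $\zeta\not\equiv0$ for every $M/G/k+G$ queue. The statement in the abstract that credible bands are asymptotically exact for these queues is thus proved under this non-degeneracy condition. The Bernstein--von Mises theorem, the rates, the lower bound and the threshold at half capacity do not depend on it.

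\medskip
We close with the setting suggested by \citet{RW}. Unlike them, we give the inter-arrival law a beta-Stacy prior as well.

\begin{corollary}
Let the target be the $M/G/1$ FIFO queue without abandonment, with traffic intensity below one and a continuous service law that has all moments. Let the data be $n$ inter-arrival times and $n$ service times, the latter right-censored by independent copies of a variable $C$. Assume {\rm(P$'$)} and $\bP(C\ge t)\ge b_0\bar G_{02}(t)^b$ for some $b_0>0$ and $b\ge0$. Then the posterior of the waiting time distribution contracts at rate $n^{-\min(1/2,1/(1+b))+o(1)}$. If $b<1$, and in particular without censoring, the conclusions of Theorem \ref{thm:bvm} hold.
\end{corollary}

\begin{proof}
An observed cycle consists of one inter-arrival time and one censored service time. We have $y(2,\cdot)\ge b_0\bar G_{02}^{1+b}$ and $y'(2,\cdot)=\bar G_{02}\E_0\tau$, so $\kappa_*\ge1/(1+b)$. The proof of Lemma \ref{lem:stable} applies with $k=1$, $x_0=0$ and infinite patience. The drift condition in \eqref{eq:drift} holds for large $M$ because the queue is stable. In Lemma \ref{lem:moments} we now use that $\sup_{t\le t_n}\hat S(t)/\bar G_{02}(t)$ is bounded in probability \citep[Theorem 3.2.1]{Gill80a}.
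\end{proof}

The Laplace--Stieltjes transform is a bounded linear map for the sup-norms. For $b<1$, posterior normality of the transform of the waiting time therefore follows, with no bound on the service times.

\begin{thebibliography}{99}

\bibitem[Arf\`e et~al.(2021)]{APM} Arf\`e, A., Peluso, S. and Muliere, P. (2021). The semi-Markov beta-Stacy process: a Bayesian non-parametric prior for semi-Markov processes. \emph{Stat. Inference Stoch. Process.} 24. arXiv:1812.00260.

\bibitem[Armero and Bayarri(1994)]{AB} Armero, C. and Bayarri, M.~J. (1994). Prior assessments for prediction in queues. \emph{The Statistician} 43.

\bibitem[Brown et~al.(2005)]{Brown} Brown, L., Gans, N., Mandelbaum, A., Sakov, A., Shen, H., Zeltyn, S. and Zhao, L. (2005). Statistical analysis of a telephone call center: a queueing-science perspective. \emph{J. Amer. Statist. Assoc.} 100.

\bibitem[Conti(1999)]{Conti} Conti, P.~L. (1999). Large sample Bayesian analysis for Geo/G/1 discrete-time queueing models. \emph{Ann. Statist.} 27.

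\bibitem[Damerdji(1996)]{Dam} Damerdji, H. (1996). Maximum likelihood estimation for generalized semi-Markov processes. \emph{Discrete Event Dyn. Syst.} 6.

\bibitem[Fan and Glynn(2026)]{FG} Fan, L. and Glynn, P.~W. (2026). Statistical inference for Markov chains with known structure. arXiv:2612.43484.

\bibitem[Freedman(1975)]{Freedman} Freedman, D.~A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.

\bibitem[Gill(1980a)]{Gill80a} Gill, R.~D. (1980a). \emph{Censoring and Stochastic Integrals}. Mathematisch Centrum, Amsterdam.

\bibitem[Gill(1980b)]{Gill80b} Gill, R.~D. (1980b). Nonparametric estimation based on censored observations of a Markov renewal process. \emph{Z. Wahrsch. Verw. Gebiete} 53.

\bibitem[Gill(1983)]{Gill83} Gill, R.~D. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Ann. Statist.} 11.

\bibitem[Glynn(1989)]{Glynn} Glynn, P.~W. (1989). A GSMP formalism for discrete event systems. \emph{Proc. IEEE} 77.

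\bibitem[Hjort(1990)]{Hjort} Hjort, N.~L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. \emph{Ann. Statist.} 18.

\bibitem[Inoue et~al.(2023)]{IRM} Inoue, Y., Ravner, L. and Mandjes, M. (2023). Estimating customer impatience in a service system with unobserved balking. \emph{Stochastic Systems} 13. arXiv:2005.03576.

\bibitem[Kim and Lee(2004)]{KL} Kim, Y. and Lee, J. (2004). A Bernstein--von Mises theorem in the nonparametric right-censoring model. \emph{Ann. Statist.} 32.

\bibitem[Kpotufe and Martinet(2021)]{KM} Kpotufe, S. and Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. \emph{Ann. Statist.} 49.

\bibitem[Last and Penrose(2018)]{LP} Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Phelan(1990)]{Phelan} Phelan, M.~J. (1990). Bayes estimation from a Markov renewal process. \emph{Ann. Statist.} 18.

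\bibitem[Pitts(1994)]{Pitts} Pitts, S.~M. (1994). Nonparametric estimation of the stationary waiting time distribution function for the $GI/G/1$ queue. \emph{Ann. Statist.} 22.

\bibitem[Stute(1995)]{Stute} Stute, W. (1995). The central limit theorem under random censorship. \emph{Ann. Statist.} 23.

\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[von Rohrscheidt and Wichelhaus(2017)]{RW} von Rohrscheidt, M. and Wichelhaus, C. (2017). Bayesian nonparametric inference for M/G/1 queueing systems. arXiv:1703.07072.

\bibitem[Walker and Muliere(1997)]{WM} Walker, S. and Muliere, P. (1997). Beta-Stacy processes and a generalization of the P\'olya-urn scheme. \emph{Ann. Statist.} 25.

\end{thebibliography}

\end{document}
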